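# ON THE STARTING VECTOR FOR LINEAR FEATURE SELECTION: SHARP THRESHOLDS FOR ONE FEATURE AND TWO EQUALLY LIKELY NORMAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guseman and Walker sought the best linear feature for two equally likely normal populations by descending on the probability of misclassification from Fisher's vector, and asked for a theoretical justification of this start. We give one and show that it cannot be extended. Let $D$ be the Mahalanobis distance between the means with respect to the average covariance matrix. Suppose that $\kappa^{-1}\Sigma_2\le\Sigma_1\le\kappa\Sigma_2$, and put $\theta=\sqrt\kappa-1/\sqrt\kappa$.

If $D>\theta$, the optimal direction is unique, and it is the only stationary direction whose error is at most that of Fisher's vector. If $0<D<\theta$, then in every dimension $n\ge2$, every descent procedure whose iterates depend continuously on the parameters misses the minimum for some such pair, whatever its start. A second sharp threshold, $D=\sqrt2\,\theta$, governs the existence of local minima which are not global.

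## PREFACE

When several measurements are combined into one for the purpose of classification, the combination with the least error is ordinarily sought by improving a first guess in small steps. The search stops when no small change helps, which may happen far from the best combination.

This note compares two numbers, one measuring the separation of two normal populations and the other the disparity of their covariance matrices. The comparison tells when the customary first guess can be trusted, and when no continuous formula for a first guess can be trusted in all cases.

## 1. Introduction

Let $\Pi_1$ and $\Pi_2$ be equally likely normal populations in $E^n$, $n\ge2$, with means $\mu_1\neq\mu_2$ and positive definite covariance matrices $\Sigma_1,\Sigma_2$. For a nonzero $1\times n$ vector $B$, let $g(B)$ be the probability of misclassification of the Bayes rule that observes only $BX$. It depends only on the *direction* of $B$, that is, on $B$ up to a nonzero factor.

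Guseman and Walker [1] computed the gradient of $g$ and minimized $g$ iteratively, beginning at Fisher's vector
$$B_0=(\mu_1-\mu_2)^\top(\Sigma_1+\Sigma_2)^{-1}.$$
This vector is optimal when $\Sigma_1=\Sigma_2$. Justifying its use when $\Sigma_1\ne\Sigma_2$ is one of the problems posed in Section 5 of [1].

For $D>0$ and $\kappa>1$, let $\mathcal P(D,\kappa)$ be the set of pairs of populations in $E^n$ for which
$$(\mu_1-\mu_2)^\top\Big(\frac{\Sigma_1+\Sigma_2}{2}\Big)^{-1}(\mu_1-\mu_2)=D^2,\qquad \kappa^{-1}\Sigma_2\le\Sigma_1\le\kappa\Sigma_2 .$$
Put $\theta=\sqrt\kappa-1/\sqrt\kappa$. We show the following.

- If $D>\theta$, the gradient flow from $B_0$ reaches the unique optimal direction for every pair in $\mathcal P(D,\kappa)$ (Theorem 1).
- If $D<\theta$, no descent procedure with continuous iterates succeeds on all of $\mathcal P(D,\kappa)$ (Theorem 2). Descent along continuous paths from $B_0$ fails on an open set of pairs (Theorem 3).
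- If $D>\sqrt2\,\theta$, every local minimum is global. If $D<\sqrt2\,\theta$, this fails for some pair (Theorem 4).

The two cases of equality are not treated.

Later work on this problem includes the treatment of several populations in [2] and a method of computing starting vectors in [3]. Wu and Hao [4] minimize the same function $g$, starting from Fisher's vector and from a generalized eigenvector. Their consistency theorem assumes a unique optimal direction, and they remark that exact conditions for uniqueness are hard to give. Gyamfi et al. [5] iterate from Fisher's vector for rules with a single cut point. To my knowledge, no sharp condition for global optimality of such a search has been given. The curve of directions used in Section 3 is due to Anderson and Bahadur [6]. The idea of limiting algorithms by a continuity argument is familiar from Smale [7].

Since $g$ is invariant under affine changes of coordinates, we assume that
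$$\Sigma_1=I+K,\qquad \Sigma_2=I-K,\qquad \delta=\mu_1-\mu_2 .$$
Then $B_0$ has the direction of $\delta$, and
$$|\delta|=D,\qquad \|K\|\le\eta:=\frac{\kappa-1}{\kappa+1},\qquad \theta^2=\frac{4\eta^2}{1-\eta^2}.$$
We represent a direction by a unit column vector $b$ and write
$$m=\delta\cdot b,\qquad v=b^\top Kb,\qquad u=(K-vI)b .$$
Thus $u\perp b$ and $|u|^2\le\eta^2-v^2$. We have $g(b)=G(m,v)$, where $G(m,v)$ is the Bayes error for two univariate normal densities whose means differ by $m$ and whose variances are $1+v$ and $1-v$. The function $G$ is continuous and is even in each variable. Also $G(m,0)=\Phi(-|m|/2)$, where $\Phi$ is the standard normal distribution function.

## 2. The Second Variation of the Probability of Misclassification

For $m>0$ and $0<v<1$, put
$$c=\frac1{1-v^2},\qquad \gamma=\sqrt c,\qquad \ell=\frac{\operatorname{artanh}v}{v},\qquad t=\frac{m^2}{4(c-1)},$$
$$x=\sqrt{ct^2+\ell t},\qquad T=x\coth x,\qquad S=\frac{x^2}{\sinh^2x},\qquad W=\frac Tt .$$
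We shall use the elementary relations
$$1\le\ell\le\gamma\le c,\quad t<x<T,\quad S\le1\le T\le1+\frac{x^2}3,\quad T^2=x^2+S,\quad ST\le1. \tag{1}$$
The last is Lazarević's inequality. It holds because $\sinh x\,(\cosh x)^{-1/3}$ has derivative $\frac23(\cosh x)^{2/3}+\frac13(\cosh x)^{-4/3}\ge1$. From (1) we obtain
$$W>1,\qquad T\le\gamma t+1,\qquad t(W^2-1)=(c-1)t+\ell+\frac St . \tag{2}$$

**Lemma 1.** *The function $G$ is infinitely differentiable except at $(0,0)$, and is strictly decreasing in $|m|$ and in $|v|$. We have $G_m<0$ for $m>0$ and $G_v<0$ for $v>0$. For $m>0$, define*
$$w=\frac{2G_v}{mG_m}.$$
*Then $1+vw=W$ when $v>0$. For $m=0$ and $v>0$, we have $G_{mm}=G_v/(2cv)$.*

**Proof:** Let $v>0$, and put $q=m/(2v)$ and $h=\sqrt{(q^2+\ell)/c}$. Place the means of the two densities $p_1,p_2$ at $-q(1+v)$ and $-q(1-v)$. Then
$$\log\frac{p_1(y)}{p_2(y)}=v(cy^2-q^2-\ell),$$
so that
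$$2G=1+\int_{-h}^{h}(p_1-p_2)\,dy .$$
This shows that $G$ is smooth for $v\neq0$.

The common values of the densities at $\pm h$ have the form $Pe^{\mp qh}$ with $P>0$. When we differentiate the integral, the variation of the limits contributes nothing. The derivatives of a normal density $p$ with respect to its mean and its variance are $-p'$ and $p''/2$. Also $p_1'+p_2'=-2(cy+q)p_1$ at $y=\pm h$. Hence
$$G_m=-P\sinh qh,\qquad G_v=-P\,(ch\cosh qh-q\sinh qh).$$
Since $ch>|q|$, the signs are as stated. For $m>0$ we have $q^2=ct$ and $qh=x$, which gives $1+vw=(ch/q)\coth x=W$. At $m=0$ we have $G_{mm}=-Ph/(2v)$ and $G_v=-Pch$.

It remains to check smoothness at $v=0$, $m\ne0$. Place the means at $0$ and $m$. One root $a$ of $p_1=p_2$ is analytic in $(m,v)$ and equals $m/2$ at $v=0$. The other is $m(1+v)/v-a$. The error of the rule with the single cut point $a$ is analytic, and $G$ differs from it by normal tail probabilities beyond the second root. These tend to zero with all their derivatives as $v\to0$, locally uniformly in $m$. ∎

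For $m>0$, the level curves of $G$ are graphs $m(v)$ with $m'=-mw/2$. Here primes denote derivatives along a level curve. We measure the curvature by
$$\Gamma=-\frac{4m''}{m}=2w'-w^2 .$$

**Lemma 2.** *Let $m>0$. At $v=0$ we have $w=0$ and $\Gamma=1+4/m^2$. For $v>0$,*
$$v^2\Gamma=(c-1)(2W-1)+\frac{cY}{t},\qquad Y=\frac1W+S\Big(2+\frac Wc+\frac{(T-1)^2}{Wx^2}\Big). \tag{3}$$
*Moreover, for $v>0$,*
$$\Gamma>w^2\qquad\text{and}\qquad Y\le\frac1W+S\,\frac{(W+1)^2}{W}. \tag{4}$$

**Proof:** As $v\to0$ with $m$ fixed,
$$W=\sqrt{c+\ell/t}\,\coth x=1+\tfrac12(1+4/m^2)v^2+O(v^4).$$
This gives the first assertion.

For $v>0$, let a dot denote $v\,d/dv$ along a level curve. Then $v^2\Gamma=2\dot W-W^2+1$, and
$$\dot c=2c(c-1),\qquad \dot\ell=c-\ell,\qquad \dot t=-t(W+2c-1).$$
Differentiating $x^2=ct^2+\ell t$ gives
$$\frac{2\dot x}{x}=-2c-W-\frac{ct(T-1)}{x^2}.$$
Since $\dot T=(T-S)\dot x/x$, we obtain
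$$2\dot W=W^2+2(c-1)W+\frac St(2c+W)-\frac{c(T-S)(T-1)}{x^2}.$$
The identity $T(T-S)=x^2-S(T-1)$ shows that
$$\frac{(T-S)(T-1)}{x^2}=1-\frac1T-\frac{S(T-1)^2}{Tx^2},$$
and (3) follows.

The bound on $Y$ holds because $c\ge1$ and $0\le T-1\le x$. Finally, use (2) and (3), then $cY\ge c/W+S/t$ and $\ell\le c$, to obtain
$$tv^2(\Gamma-w^2)=2c(T-t)-\ell-\frac St+cY\ \ge\ c(T-t)\Big(2-\frac1T\Big)>0 . \qquad ∎$$

**Lemma 3.** *Let $b$ be a stationary point of $g$ with $m>0$, and put $A=I-w(K-vI)$. Then*
$$\delta=mAb,\qquad D^2=m^2(1+w^2|u|^2). \tag{5}$$
*For $\xi\perp b$,*
$$g(b+\xi)=g(b)+\tfrac12m|G_m|\,H(\xi)+O(|\xi|^3),\qquad H(\xi)=\xi^\top A\xi-\Gamma(u\cdot\xi)^2 . \tag{6}$$
*If, in addition, $v\ge0$ and*
$$\Gamma(\eta^2-v^2)<1+2vw, \tag{7}$$
*then $w(\eta-v)<1$ and $H$ is positive definite on $b^\perp$.*

**Proof:** Up to terms of third order, passing from $b$ to the direction of $b+\xi$ changes $m$ and $v$ by
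$$\delta\cdot\xi-\tfrac12m|\xi|^2\qquad\text{and}\qquad 2u\cdot\xi+\xi^\top(K-vI)\xi . \tag{8}$$
The gradient of $g$ is therefore $G_m(\delta-mb)+2G_vu$. It vanishes exactly when $\delta=m(b-wu)$, which gives (5).

At a stationary point, the first-order change of $(m,v)$ is $2(u\cdot\xi)(m',1)$. Differentiating the equation of the level curve twice gives
$$G_{mm}m'^2+2G_{mv}m'+G_{vv}=-G_mm''=\tfrac14mG_m\Gamma .$$
Substituting (8) in Taylor's formula now yields (6).

Assume (7). Since $\Gamma>w^2$ and $w\ge0$,
$$\big(1-w(\eta-v)\big)\big(1+w(\eta+v)\big)=1+2vw-w^2(\eta^2-v^2)>0 .$$
Thus $w(\eta-v)<1$, and
$$A=\big(1-w(\eta-v)\big)I+w(\eta I-K)$$
is positive definite. If $v=\eta$, then $u=0$ and we are done.

Otherwise, for $\xi\perp b$ we have
$$(u\cdot\xi)^2\le(\eta^2-v^2)|\xi|^2,\qquad (u\cdot\xi)^2\le(\eta-v)\,\xi^\top(\eta I-K)\xi .$$
The second is the Cauchy–Schwarz inequality for the form $\eta I-K$, applied to $b$ and $\xi$. Together they give
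$$\xi^\top A\xi\ge\frac{1+2vw}{\eta^2-v^2}\,(u\cdot\xi)^2 .$$
By (7), it follows that $H(\xi)>0$ for $\xi\ne0$. ∎

## 3. Justifying the Starting Vector

Let $\mathcal C$ be the set of unit vectors with $m\ge D/\sqrt2$. These are the vectors within $45^\circ$ of Fisher's vector in our coordinates. We show that, when $D>\theta$, every direction at least as good as $B_0$ lies in $\mathcal C$, and that $\mathcal C$ contains just one stationary point. By Lemma 1, we always have
$$g(B_0)\le G(D,0)=\Phi(-D/2).$$

**Lemma 4.** *If $D>\theta$ and $g(b)\le\Phi(-D/2)$, then $b$ or $-b$ lies in $\mathcal C$.*

**Proof:** Put $r=D/2$ and $v_1=r/\sqrt{1+r^2}$. The hypothesis $D>\theta$ says that $\eta<v_1$. By the monotonicity of $G$, it suffices to prove that $G(\sqrt2\,r,v_1)\ge\Phi(-r)$.

Use $\gamma$ in place of $v\ge0$ as a coordinate. The path
$$m^2=2(1+1/\gamma)(1+r^2-\gamma),\qquad 1\le\gamma\le\sqrt{1+r^2},$$
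runs from $(m,v)=(2r,0)$ to $(\sqrt2\,r,v_1)$. For $\gamma>1$ its slope is
$$\frac{d(m^2)}{d\gamma}=-\frac4\gamma\Big[(\gamma-1)t+\frac{\gamma+1}2\Big].$$
Along a level curve, $d(m^2)/dv=-m^2w=-4cv(T-t)$ and $d\gamma/dv=v\gamma^3$. The level curve through the same point thus has slope $-4(T-t)/\gamma$.

Since $T\le\gamma t+1$, the path falls at least as fast as the level curve. Hence $G$ is nondecreasing along the path, and its initial value is $\Phi(-r)$. ∎

At a stationary point with $m>0$ and $v>0$, put
$$\zeta=\frac{\eta^2-v^2}{v^2}\ge0,\qquad \varepsilon=c(1-\eta^2)=1-(c-1)\zeta\in(0,1].$$
Then (5) and the bound $|u|^2\le\eta^2-v^2$ become
$$\frac{D^2}{\theta^2}=\frac{t\varepsilon}{1+\zeta}\,(1+w^2|u|^2),\qquad w^2|u|^2\le(W-1)^2\zeta . \tag{9}$$
The point lies in $\mathcal C$ exactly when $w^2|u|^2\le1$.

**Lemma 5.** *If $D>\theta$, then (7) holds at every stationary point in $\mathcal C$ with $v\ge0$.*

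**Proof:** If $v=0$, then $w=0$ and $m=D$. Condition (7) reads $(1+4/D^2)\eta^2<1$, which is equivalent to $D>\theta$.

Let $v>0$ and suppose that (7) fails. We shall deduce that $D\le\theta$. Put $U=t(2W-1)$. By (3), the failure of (7) means that
$$\zeta\ge\zeta_0:=\frac{U}{(c-1)U+cY}.$$
Regarded as a function of $\zeta$, the quotient $\varepsilon/(1+\zeta)$ is decreasing, and its value at $\zeta_0$ is $Y/(U+Y)$.

*The case $W\ge2$.* Since the point lies in $\mathcal C$, (9) gives
$$\frac{D^2}{\theta^2}\le\frac{2tY}{U+Y}.$$
With $p=1/t$, it suffices to show that $(2-p)Y\le2W-1$, and we may assume that $p<2$. Put $a=(W+1)^2/W$. By (1), $S\le1/T=p/W$, so (4) gives $Y\le(1+ap)/W$. Furthermore,
$$(2-p)(1+ap)\le\frac{(2a+1)^2}{4a}=a+1+\frac1{4a}\le W+4 .$$
Therefore $(2-p)Y\le1+4/W\le3\le2W-1$.

*The case $W\le2$.* By (9),
$$\frac{D^2}{\theta^2}\le t\cdot\varepsilon\cdot\frac{1+(W-1)^2\zeta}{1+\zeta}.$$
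The last two factors are positive, at most $1$, and nonincreasing in $\zeta$. We may therefore assume that $t>1$, and we have
$$\frac{D^2}{\theta^2}\le\frac{tY+t(W-1)^2Y\zeta_0}{U+Y}. \tag{10}$$

Put $s=t-1>0$. Then $x^2\ge t^2+t\ge\max(2,\,1+5s)$. The power series of $\sinh^2x$ gives
$$\frac1S\ge1+\frac{x^2}3+\frac{2x^4}{45}\ge\frac{62+95s+50s^2}{45}\ge\frac92\,s .$$
The last step holds because $50s^2-107.5s+62$ has negative discriminant. The same series gives $S\le3/5$. By (4), $Y\le1+\frac92S$, and so
$$Y\le4,\qquad tY=Y+sY\le Y+t . \tag{11}$$

Next, (2) and $1<W\le2$ give
$$(W-1)U=\frac{2W-1}{W+1}\,t(W^2-1)\le\frac{2W-1}{W+1}\big((c-1)t+2c\big)\le\frac{(c-1)U}{2}+2c .$$
Multiply by $Y$ and use $Y\le4$ in the first term on the right. This yields $(W-1)Y\zeta_0\le2$. By (11), the numerator in (10) is then at most
$$Y+t+2t(W-1)=Y+U .$$
Hence $D\le\theta$. ∎

**THEOREM 1.** *Let $D>\theta$. For every pair in $\mathcal P(D,\kappa)$, the set where $g\le\Phi(-D/2)$ contains $B_0$ and contains exactly one stationary direction. This direction is the unique global minimizer of $g$, and the second variation there is positive definite. The gradient flow of $g$ started at $B_0$ converges to it.*

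**Proof:** A global minimizer exists by compactness. By Lemma 4, we may take it in $\mathcal C$, where $g$ is smooth, so it is stationary.

Replacing $K$ by $-K$ changes the signs of $v$ and $w$ and leaves $g$ unchanged. Lemmas 3 and 5 therefore show that every stationary point in $\mathcal C$ has positive definite second variation and satisfies $|w|(\eta-|v|)<1$. For such a point, $z=w/(1+vw)$ satisfies $|z|<1/\eta$. By (5), the point lies on the Anderson–Bahadur curve
$$b(z)=\frac{(I-zK)^{-1}\delta}{|(I-zK)^{-1}\delta|},\qquad |z|<1/\eta .$$
If $\delta$ is an eigenvector of $K$, this curve is a single point and uniqueness follows. Suppose that it is not.

Use an eigenbasis of $K$, with eigenvalues $\lambda_i$. Along the curve, $dv/dz$ is twice the covariance of $\lambda_i$ and $\lambda_i/(1-z\lambda_i)$ under the weights $b_i(z)^2$. The second quantity is a strictly increasing function of the first, so
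$$\frac{dv}{dz}=2u\cdot\frac{db}{dz}>0 .$$
Also $m>0$ along the curve, and
$$\delta-mb=-\frac{mz}{1-zv}\,u,\qquad \frac{dm}{dz}=-\frac{mz}{2(1-zv)}\frac{dv}{dz}.$$
By the second identity, $m$ increases for $z<0$ and decreases for $z>0$. Thus the values of $z$ with $b(z)\in\mathcal C$ form an interval. By the first identity, the gradient of $g$ at $b(z)$ is a multiple of $u$. It therefore vanishes whenever $\frac{d}{dz}g(b(z))=0$.

Suppose that $b(z_1)$ and $b(z_2)$ are stationary points in $\mathcal C$ with $z_1<z_2$. Both are strict local minima, so $g(b(z))$ attains its maximum over $[z_1,z_2]$ at an interior point. This gives a stationary point in $\mathcal C$ which is not a strict local minimum, a contradiction. Together with Lemma 4, this proves uniqueness.

Finally, since $g$ is homogeneous of degree zero, its gradient flow preserves $|B|$ in any linear coordinates. The flow from $B_0$ thus stays in a compact set on which $g$ is smooth and $g\le\Phi(-D/2)$. Its limit points are stationary, so its direction converges to the minimizer. ∎

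The theorem applies to any numerical method: when $D>\theta$, a vector with $\partial g/\partial B=0$ and $g(B)\le g(B_0)$ is a global minimizer. It also verifies the uniqueness hypothesis of [4, Theorem 2] in this range.

## 4. Failure Below the Threshold

One might hope to lower the threshold by choosing a better starting formula or a better iteration. We show that this is impossible without introducing discontinuities.

A *continuous descent procedure* on $\mathcal P(D,\kappa)$ is a sequence of continuous maps $B^{(0)},B^{(1)},\dots$ from $\mathcal P(D,\kappa)$ to the space of directions such that
$$g(B^{(j+1)})\le g(B^{(j)})$$
for every pair and every $j$. The maps may use all the parameters, and the steps may have any length. When $D>\theta$, the gradient flow from $B_0$, sampled at integer times, is such a procedure and always converges to the minimizer.

**THEOREM 2.** *Let $0<D<\theta$, and put*
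$$g_*=\min_{\varphi}\,G(D\cos\varphi,\ \eta\sin2\varphi).$$
*Then $g_*<\Phi(-D/2)$, and $g_*\to0$ as $\kappa\to\infty$. For every continuous descent procedure on $\mathcal P(D,\kappa)$, there is a pair for which*
$$\min g\le g_*,\qquad\text{but}\qquad g(B^{(j)})\ge\Phi(-D/2)\quad\text{for all }j .$$
*Also, $\mathcal P(D,\kappa)$ contains a pair with more than one optimal direction.*

**Proof:** Take $\delta=D(e_1+e_2)/\sqrt2$ and $K_*=\operatorname{diag}(\eta,-\eta,0,\dots,0)$. The unit vectors in the plane of $e_1,e_2$ can be parametrized by their angle $\varphi$ from $\delta$, so that
$$m=D\cos\varphi,\qquad v=\eta\sin2\varphi .$$
The point $\varphi=0$ is stationary. There, by Lemmas 2 and 3, a unit tangent vector $\xi$ in this plane satisfies
$$H(\xi)=1-(1+4/D^2)\eta^2<0 .$$
Hence $g_*<\Phi(-D/2)$. Taking $\varphi=\pi/4$ gives $g_*\le G(0,\eta)$, which tends to zero as $\eta\to1$.

For any pair in $\mathcal P(D,\kappa)$, we have $|m|\le D$, and hence
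$$v=0\quad\Longrightarrow\quad g\ge\Phi(-D/2). \tag{12}$$
For $K_*$, interchanging the first two coordinates preserves $m$ and reverses the sign of $v$. By (12), a minimizer has $v\ne0$, so it is not unique. Likewise, the value $g_*$ is attained at vectors $b_+$ and $b_-$ with $v>0$ and $v<0$, respectively.

Keep $\delta$ fixed, and let $K$ traverse the polygonal path
$$\operatorname{diag}(\eta,0,0,\dots,0)\ \longrightarrow\ K_*\ \longrightarrow\ \operatorname{diag}(0,-\eta,0,\dots,0).$$
On the first segment $K\ge K_*$, so $g(b_+)\le g_*$ by Lemma 1. On the second segment $K\le K_*$, so $g(b_-)\le g_*$. Thus $\min g\le g_*$ along the entire path.

For fixed $j$, the value of $v$ at $B^{(j)}$ varies continuously along the path. It is nonnegative at the beginning and nonpositive at the end, so it vanishes somewhere. By (12), the set of points of the path at which $g(B^{(j)})\ge\Phi(-D/2)$ is nonempty. These sets are compact and decrease with $j$, so they have a common point. ∎

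Recall that $B_0$ achieves the error $\Phi(-D/2)$ or less without any iteration. On the pair furnished by Theorem 2, the procedure never improves on this bound. For small $D$ and large $\kappa$, its error stays near $\frac12$ while the minimum is near $0$.

That pair could be exceptional. For Fisher's vector, the next theorem shows that the failure survives perturbation, however close $D$ is to $\theta$.

**THEOREM 3.** *Let $0<D<\theta$. There is a pair in $\mathcal P(D,\kappa)$ such that, for it and for all sufficiently close pairs, no continuous path of directions which starts at $B_0$ and satisfies $g\le g(B_0)$ approaches a global minimizer.*

**Proof:** Take $\delta=De_1$. Let $K$ vanish outside its leading $2\times2$ block, and let that block be
$$\begin{pmatrix}-k_0&k_1\\ k_1&k_2\end{pmatrix}.$$
At the vector $(\cos\varphi,\sin\varphi,0,\dots,0)$, the value of $g$ is
$$f(\varphi)=G\big(D\cos\varphi,\ k_1\sin2\varphi+k_2\sin^2\varphi-k_0\cos^2\varphi\big).$$

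First let $k_0=0$. Since $D<\theta$, we can choose $k_1\in(0,\eta)$ with $(1+4/D^2)k_1^2>1$. Choose $k_2>0$ so small that $\|K\|<\eta$ and
$$f(-\pi/2)=G(0,k_2)>\Phi(-D/2)=f(0).$$
By (6), $f$ has a strict local maximum at $0$. Its minimum on $[-\pi/2,0]$ is therefore attained at an interior point $\varphi$. Passing from $\varphi$ to $-\varphi$ preserves $m$ and strictly increases $|v|$. Hence
$$\min_{[-\pi/2,\,0]}f>\min f .$$

For small $k_0>0$, this inequality persists, as do $\|K\|<\eta$ and $f(-\pi/2)>f(0)$. In addition, $f'(0)=2k_1G_v(D,-k_0)>0$. We can thus choose a small $\varphi_1>0$ with
$$f(\varphi_1)>f(0),\qquad \min_{[-\pi/2,\,\varphi_1]}f>\min f .$$

Let $\mathcal W$ be the compact set of unit vectors whose first two coordinates are $\rho(\cos\varphi,\sin\varphi)$, with $0\le\rho\le1$ and $-\pi/2\le\varphi\le\varphi_1$. The factor $\rho$ multiplies $m$ by $\rho$ and $v$ by $\rho^2$, so $g\ge f(\varphi)$ at such a vector. If $\rho=0$, then $g=\frac12$.

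It follows that the normalized $B_0$ is interior to $\mathcal W$, that $g>g(B_0)$ on the boundary of $\mathcal W$, and that $\min_{\mathcal W}g>\min g$. By compactness, all three properties persist under small changes of the parameters. A path of the stated kind cannot leave $\mathcal W$. ∎

## 5. Excluding All Other Local Minima

Theorem 1 allows local minima whose error exceeds $\Phi(-D/2)$. They disappear at a separation larger by exactly the factor $\sqrt2$.

**THEOREM 4.** *If $D>\sqrt2\,\theta$, then for every pair in $\mathcal P(D,\kappa)$ the global minimizer is the only direction at which $g$ has a local minimum. If $0<D<\sqrt2\,\theta$, then some pair in $\mathcal P(D,\kappa)$ has a strict local minimum which is not global.*

**Proof:** Consider first a point with $m=0$ and $v>0$. It is stationary exactly when $u=0$. In that case, (8) and Lemma 1 give, for $\xi\perp b$,
$$g(b+\xi)=g(b)+|G_v|\Big[\xi^\top(vI-K)\xi-\frac{(\delta\cdot\xi)^2}{4cv}\Big]+O(|\xi|^3). \tag{13}$$

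For the second assertion, take $\delta=De_1$, $K=\operatorname{diag}(-\eta,\eta,0,\dots,0)$ and $b=e_2$. The bracket in (13) is positive definite when $D^2<8\eta^2/(1-\eta^2)=2\theta^2$. The minimum is not global, since
$$g(e_1)=G(D,\eta)<G(0,\eta)=g(e_2).$$

For the first assertion, the proof of Theorem 1 shows that $\mathcal C$ contains only one stationary point. It therefore suffices to show that a local minimum $b\notin\mathcal C$ with $m\ge0$ forces $D^2\le2\theta^2$. By symmetry, we assume that $v\ge0$.

A point with $m=v=0$ is not a local minimum, because $g$ decreases on moving toward $\delta$. A stationary point with $m>0$ and $v=0$ has $m=D$, so it lies in $\mathcal C$. If $m=0$ and $v>0$, taking $\xi$ parallel to $\delta$ in (13) gives
$$D^2\le4cv(v+\eta)\le2\theta^2 .$$
There remains the case $m>0$, $v>0$, $w^2|u|^2>1$, which we divide in two.

*The case $x^2\ge2$.* Put
$$Q=(W-1)^2\zeta,\qquad N=\frac{W-1}{W+1}\Big(\ell+\frac St\Big).$$
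By (9), $Q>1$. By (2), $t(W-1)^2\le(c-1)t+N$. Hence
$$tQ\le(1-\varepsilon)t+N\zeta\le(1-\varepsilon)tQ+N\zeta ,$$
so that $\varepsilon tQ\le N\zeta$. Since $\zeta/(1+\zeta)=1-v^2/\eta^2\le1/c$, (9) gives
$$\frac{D^2}{\theta^2}\le\frac{2\varepsilon tQ}{1+\zeta}\le\frac{2N}{c}.$$
Now $2\le x^2\le(\gamma t)^2+\gamma t$, so $\gamma t\ge1$. Thus $\ell+S/t\le2\gamma$, and $W\le2\gamma$ by (2). Consequently,
$$\frac Nc\le\frac{2(2\gamma-1)}{\gamma(2\gamma+1)}<1,$$
because $2\gamma^2-3\gamma+2>0$.

*The case $x^2\le2$.* At a local minimum, $H\ge0$. For $\xi\perp b$ and real $a$, the inequality $\Gamma>w^2$ gives
$$(ab+\xi)^\top A(ab+\xi)=a^2-2aw\,u\cdot\xi+\xi^\top A\xi\ \ge\ \xi^\top A\xi-w^2(u\cdot\xi)^2\ \ge\ H(\xi).$$
Hence $A$ is positive semidefinite. If $\lambda$ is the largest eigenvalue of $K$, it follows that
$$\alpha:=w(\lambda-v)\in[0,1].$$
From $b^\top(\lambda I-K)(K+\eta I)b\ge0$ we obtain the Bhatia–Davis bound $|u|^2\le(\lambda-v)(\eta+v)$.

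Put $\omega=W-1=vw$. Then $w^2|u|^2\le2\alpha\omega\eta/v$, and (9) gives
$$\frac{D^2}{\theta^2}\le t\varepsilon\,\frac v\eta\,(1+2\alpha\omega).$$
If $\alpha\le\frac12$, the right side is at most $t(1+\omega)=T\le\frac53$.

Suppose that $\alpha\ge\frac12$. We have $\eta/v\ge\lambda/v=1+\alpha/\omega$. Hence $\zeta\ge1/\omega$ and $0<\varepsilon\le1-(c-1)/\omega$. Therefore
$$\frac{D^2}{\theta^2}\le t(\omega-c+1)\,\frac{1+2\alpha\omega}{\omega+\alpha}\le2t(\omega-c+1)=2(T-ct).$$
Finally, $t<x\le\sqrt2$, so $x^2\le ct(t+1)<3ct$. By (1), $T<1+ct$, and thus $D^2<2\theta^2$. ∎

## 6. Concluding Remarks

For two equally likely normal populations and one feature, Fisher's vector guarantees success whenever any continuous descent procedure can guarantee it from $D$ and $\kappa$ alone, apart possibly from the boundary $D=\theta$. Theorem 2 does not restrict methods that branch, such as those that compare the results of several starts. Theorem 1 does not assert that the Davidon–Fletcher–Powell iteration of [1] converges. It identifies any stationary limit that the iteration reaches without increasing $g$.

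The hypotheses can be checked before the iteration begins. We have $D^2=2B_0(\mu_1-\mu_2)$, and the least admissible $\kappa$ is the largest eigenvalue of $\Sigma_1^{-1}\Sigma_2$ or of its inverse. The values of $B_0\mu_1$ and $B_0\mu_2$ reported in [1] give the following sufficient conditions for its four examples. I have not computed $\kappa$ for those data.

| Case in [1] | $D^2$ | Theorem 1 applies if | Theorem 4 excludes other local minima if |
|---|---|---|---|
| 1 | 17.86 | $\kappa\le19.8$ | $\kappa\le10.8$ |
| 2 | 26.63 | $\kappa\le28.5$ | $\kappa\le15.2$ |
| 3 | 15.34 | $\kappa\le17.2$ | $\kappa\le9.5$ |
| 4 | 190.52 | $\kappa\le192$ | $\kappa\le97$ |

The corresponding thresholds for unequal prior probabilities, and for $k\times n$ matrices with $k>1$, are not determined here.
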